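# Typical Minimizers of Sigmoid Contrastive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoid loss of SigLIP has a very large set of global minimizers, the $(m,b_{\rm rel})$-constellations of Bangachev, Bresler, Noman and Polyanskiy. We determine what almost all of them look like. For $N$ pairs in dimension $d\to\infty$, with $N$ up to exponential in $d$, we compute the volume exponent of this set and the limiting law of a uniformly random element. The result holds in an explicit parameter range that contains the values reported for trained models.

The law has a phase transition. Let $\rho=\sqrt{1-N^{-2/d}}$. If $\rho<b_{\rm rel}-m$, no hyperplane tells images from texts better than chance. If $\rho>b_{\rm rel}-m$, the two modalities concentrate on parallel hyperplanes at distance $2\sqrt{(\rho+m-b_{\rm rel})/(1+\rho)}$, and matched embeddings differ by one common vector plus Gaussian noise. Entropy alone therefore produces a modality gap. We prove an analogous transition for the equilibrium of noisy training at finite temperature and batch size, and show that the gap disappears when the relative bias is left free. Extending the volume formula to the remaining parameters is equivalent to the tightness of Shannon's bound for spherical codes.

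## 1 Introduction

**Background.** Contrastive models such as CLIP [RKH+21] and SigLIP [ZMKB23] map $N$ image–caption pairs to unit vectors $U_i,V_i\in\mathbb S^{d-1}$. Although the loss rewards similarity of $U_i$ and $V_i$, trained models place images and texts in separate regions of the sphere. This is the *modality gap* [LZK+22]. Empirically, $U_i-V_i$ is close to a constant vector, orthogonal to the variation within each modality, plus Gaussian noise [ZSY24].

With $\phi(z)=\log(1+e^z)$, inverse temperature $t$ and bias $b$, the sigmoid loss is
$$\mathcal L=\sum_i\phi\big(b-t\langle U_i,V_i\rangle\big)+\sum_{i\ne j}\phi\big(t\langle U_i,V_j\rangle-b\big).$$
Bangachev, Bresler, Noman and Polyanskiy [BBNP25] showed that, for trainable $t$ and $b$, its global minimizers are described by a margin $m\ge0$ and a relative bias $b_{\rm rel}=b/t$:
$$\langle U_i,V_i\rangle\ge b_{\rm rel}+m\quad\forall i,\qquad \langle U_i,V_j\rangle\le b_{\rm rel}-m\quad\forall i\ne j.\tag{1}$$
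They call such a configuration an *$(m,b_{\rm rel})$-constellation*. They also proved that if $|b_{\rm rel}|<m$ and $N\ge d+2$, a hyperplane separates the modalities with at most $d$ exceptions. Two questions remain.

*1. Which minimizer should one expect?* Condition (1) allows very different geometries. Trained models are not the extremal ones. The margins measured in [BBNP25, Table 1] are near $0.01$, far below what is achievable.

*2. Why is there a gap when the constraints do not force one?* All eight models in that table have $b_{\rm rel}>m$, so the separation theorem does not apply to them. That theorem also says nothing about the size or shape of the gap.

**Our Contributions.** We study the uniform measure on the solutions of (1). It is the maximum-entropy model of a system known only to have fitted its training pairs.

**1. The Volume and Shape of the Solution Space.** Theorem 3.1 gives the exact volume exponent and shows that a random constellation is close to an explicit Gaussian model. It covers every feasible $(m,b_{\rm rel})$ off the boundary when $N\ge d^3$ is subexponential, every exponential $N$ when $m=0$, and an explicit exponential range of $N$ when $m>0$.

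**2. The Modality Gap Is Entropic.** The typical gap opens exactly at the exponential rate $N=(1-(b_{\rm rel}-m)_+^2)^{-d/2}$ (Corollary 1). Beyond this rate, each image must avoid more texts than a random point can. The configuration has to give up some entropy, and we prove that the cheapest way is to shift the two modalities in opposite directions along one axis.

**3. Finite Temperature and Batches.** Theorem 3.2 gives the same description for the stationary law of Langevin dynamics. For batch size $B$ and small $t/d$, the condition for a gap is approximately $b<\log B+t^2/(2d)$.

**4. Implications for the Choice of Bias.** The entropic gap is caused by a relative bias that is too small. It disappears when $b_{\rm rel}\ge m+\sqrt{1-N^{-2/d}}$, or when the relative bias is unconstrained (Theorem 3.3). The standard parameterization is observed to keep $b_{\rm rel}$ near zero [BBNP25], which is the side with a gap.

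## 2 Background and Prior Work

**Geometry of Minimizers.** As in [WI20, LCS24, BBNP25], we treat the embeddings as free variables. For $d\ge N$, the sigmoid loss is minimized by a simplex with opposite constants appended to the two modalities [LCS24]. Replacing the simplex by a spherical code gives exponentially large constellations [BBNP25]. Our volume lower bound is a randomized version of this construction. The dimension needed for general relevance matrices is studied in [BBKP26]. These works concern existence and extremal configurations. We know of no earlier result on the volume or the typical element of the solution set.

**Explanations of the Modality Gap.** The gap has been attributed to initialization [LZK+22], to information imbalance between modalities [SHA+25], and to the contrastive objective [FMF24, CZLS26, MNH26]. The works [ZSY24, YCWQ24, CNBW26] explain why gradient dynamics preserve a gap that is present at initialization. The form "constant gap plus Gaussian noise" was proposed and tested in [ZSY24]. We derive this form, with both of its parameters, from a rotation-invariant measure.

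**Statistical Physics.** Studying a learning problem through the volume of its solutions goes back to Gardner [Gar88]. The negative constraints in (1) are a hard-core repulsion between unlike particles, as in the Widom–Rowlinson model of demixing [WR70]. Here each particle is also tied to a partner of the other type, and these ties oppose demixing.

**Transport Inequalities.** Our upper bound uses Talagrand's inequality [Tal96]. From Bai, Wu and Özgür [BWÖ20] we take its entropy-power form, and the idea of passing correlated Gaussians through a transport map to obtain a coupling with controlled information density. Fathi [Fat18] showed that centering improves the symmetric form of Talagrand's inequality, which is related to the role of the means below. The reduction from $N$ pairs to one pair is the conditioning argument of [Mon08, RT12]. The new step is a reflected triangular coupling that handles positive and negative constraints together, with no loss in the exponent.

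**Notation.** Logarithms are natural. Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, let $\mathrm{Vol}=\sigma^{\otimes2N}$, and let $\gamma=\mathcal N(0,I_d/d)$. For a law $\pi$ on a product of spheres, $D(\pi)$ is its relative entropy with respect to the uniform measure. Bars denote averages over $i$.

Put $J(s)=-\frac12\log(1-s^2)$. One coordinate of a uniform unit vector has density $e^{-dJ(s)+o(d)}$, locally uniformly on $(-1,1)$. Its upper tail at $s\ge0$ has the same exponent.

## 3 Main Results

### 3.1 Volume and Shape of the Solution Space

Let $\mathcal C(m,b_{\rm rel})$ be the set of solutions of (1). Fix $m\ge0$ and $b_{\rm rel}$ with $m+b_{\rm rel}<1$ and $3m<1+b_{\rm rel}$. Up to its boundary, this is the region where large constellations exist [BBNP25]. Let $d\to\infty$ with $N\ge d^3$ and $\frac1d\log N\to R\in[0,\infty)$. Define
$$p=b_{\rm rel}+m,\qquad q=b_{\rm rel}-m,\qquad \alpha=\frac{1+2q-p}{1+p}\in(0,1],\qquad \rho=\sqrt{1-e^{-2R}}.$$
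Then $J(\rho)=R$ and $-1<q<\alpha$. The construction of [BBNP25] gives constellations whenever $\rho<\alpha$. The *gap parameter* is
$$g=\frac{(\rho-q)_+}{1+\rho}.\tag{2}$$
Given $p$ and $g$, write
$$w=\frac{1-p}2,\qquad A_1^*=1-w,\qquad A_2^*=w-g,\qquad S=\tfrac12\log(4A_1^*A_2^*).\tag{3}$$

**Definition 1 (Gaussian Gap Model).** Let $h\sim\sigma$ and $Z_i,Z_i'\sim\gamma$ be independent. The model $\mathsf G(p,g)$ is
$$U_i^*=\sqrt{A_1^*}\,Z_i+\sqrt{A_2^*}\,Z_i'+\sqrt g\,h,\qquad V_i^*=\sqrt{A_1^*}\,Z_i-\sqrt{A_2^*}\,Z_i'-\sqrt g\,h.$$
A random configuration *converges to* $\mathsf G(p,g)$ if it can be coupled with this model so that
$$\frac1N\sum_i\mathbb E\big(\|U_i-U_i^*\|^2+\|V_i-V_i^*\|^2\big)\to0.$$

**Theorem 3.1 (Typical Constellations).** *Suppose that $m=0$ or $\rho\le\max(q,\alpha/2)$. Then:*

1. $\displaystyle\frac1{Nd}\log\mathrm{Vol}\,\mathcal C(m,b_{\rm rel})\to S=\frac12\log\big((1+p)(1-p-2g)\big).$
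2. *A uniformly random element of $\mathcal C(m,b_{\rm rel})$ converges to $\mathsf G(p,g)$.*
3. *For every $\varepsilon>0$ there is $c>0$ such that, for large $d$, all but an $e^{-cNd}$ fraction of constellations satisfy $\big|\|\bar U-\bar V\|^2-4g\big|\le\varepsilon$.*

*Proof sketch.* The full proof is in Appendices A and B. The largest inner product of a fixed unit vector with $N$ random ones is about $\rho$. Shifting the modalities by $\pm\sqrt g\,h$ lowers it to $(1-g)\rho-g$, and (2) is the least $g$ for which this is at most $q$. This gives the lower bound on the volume.

The upper bound must exclude every other way of meeting the constraints, such as clustering, anisotropy, or an unknown good code. Conditioning on a few pairs makes two further pairs almost independent, with a common law $\pi$. Theorem 3.4 below bounds the entropy of $\pi$. This leaves an optimization over four real numbers, with a unique maximizer. ∎

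For orientation, the models in [BBNP25, Table 1] have $0.012\le q\le0.049$ and $\alpha/2>0.47$. With $N=10^{10}$ and $768\le d\le1152$ we get $0.19<\rho<0.25$. These values lie inside the range of the theorem, on the side $g>0$.

### 3.2 The Modality Gap as a Phase Transition

**Corollary 1 (Sharp Transition).** *Under the assumptions of Theorem 3.1, a uniformly random constellation has the following properties with probability tending to one.*

1. *If $\rho>q$, there is a unit vector $h$ such that $\langle h,U_i\rangle=\sqrt g+o(1)$ and $\langle h,V_i\rangle=-\sqrt g+o(1)$ for all but $o(N)$ indices $i$.*
2. *If $\rho<q$, every half-space contains the same number of $U_i$ as of $V_i$, up to $o(N)$.*

The theorem also determines $\xi=\frac1N\sum_i\|U_i-V_i\|^2-\|\bar U-\bar V\|^2$, which measures the failure of the linear representation hypothesis across modalities. This quantity vanishes in the lifted spherical codes of [BBNP25], but is far from zero in the trained models measured there. For typical constellations, $\xi\to4A_2^*>0$.

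The transition concerns almost all constellations, and the word "almost" is needed.

**Observation 1.** *If $0<q<\rho<2q/(1+p)$, there are constellations with $\|\bar U-\bar V\|\to0$.*

*Proof.* Let $K=\lfloor\sqrt d\rfloor$. By Shannon's bound [Sha59], there are $X_1,\dots,X_N\in\mathbb S^{d-K-1}$ with pairwise inner products at most $2q/(1+p)$. Let $e_1,e_2,\dots$ cycle through the standard basis of $\mathbb R^K$. Take $U_i=(\sqrt{1-w}\,X_i,\sqrt w\,e_i)$ and $V_i=(\sqrt{1-w}\,X_i,-\sqrt w\,e_i)$. ∎

### 3.3 Finite Temperature, Batches, and the Role of the Bias

The expected loss of a random batch of size $B\le N$ is proportional to
$$\mathcal L_B=\sum_i\phi\big(b-t\langle U_i,V_i\rangle\big)+\frac{B-1}{N-1}\sum_{i\ne j}\phi\big(t\langle U_i,V_j\rangle-b\big).$$
With $t$ and $b$ frozen, Langevin dynamics on the embeddings at noise level $1/\lambda$ has the stationary law $\mathcal Z^{-1}e^{-\lambda\mathcal L_B}\,d\mathrm{Vol}$.

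**Theorem 3.2 (Equilibrium of Noisy Training).** *Let $t=\tau d$ and $b=pt$, with $\tau>0$ and $p\in(-1,1)$ fixed. Let $\frac1d\log B\to R=J(\rho)>0$, and let $\lambda\to\infty$ with $\log\lambda=o(d)$. In place of (2), define*
$$q(s)=p-\frac{R-J(s)}\tau,\qquad g=\max_{0\le s\le\rho}\frac{(s-q(s))_+}{1+s}.$$
*Suppose that $g=0$ or $\rho A_1^*\le(1+\rho)A_2^*$. Then $\frac1{Nd}\log\mathcal Z\to S$, and the stationary law converges to $\mathsf G(p,g)$.*

Up to $o(d)$ terms, the condition $g>0$ reads
$$b<\log B+\max_{0\le s\le\rho}\big(ts-dJ(s)\big).$$
For $d=768$, $t=117.8$ and $B=2^{15}$, the right side is about $19.3$. The learned bias reported in [BBNP25] with this value of $t$ has magnitude $12.9$.

Next we let the threshold vary. Let $\mathcal F(m)$ be the set of configurations with $\langle U_i,V_i\rangle\ge\langle U_i,V_j\rangle+2m$ for all $i\ne j$. These are the margin-$m$ minimizers of one-sided InfoNCE [BBNP25].

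**Theorem 3.3 (No Entropic Gap with a Free Threshold).** *Let $N$ and $\rho$ be as in Section 3.1, and suppose that $(\rho+2m)(1+\rho)<1$. A uniformly random element of $\mathcal F(m)$ converges to $\mathsf G(\rho+2m,0)$. The same holds for $\bigcup_{b_{\rm rel}}\mathcal C(m,b_{\rm rel})$.*

Both theorems are proved in Appendix C.

### 3.4 An Entropy–Gap Inequality

The main tool is a non-asymptotic inequality for an arbitrary distribution of embeddings. Let $(U,V)\sim\pi$ be a pair of unit vectors with marginals $\mu,\nu$ and $D(\pi)<\infty$. Let $V'\sim\nu$ be independent of $(U,V)$. For a threshold function $\vartheta$ with values in $[-1,1]$, put
$$\mathsf{FP}=\mathbb P\big[\langle U,V'\rangle>\vartheta(U,V)\big],\qquad\bar\vartheta=\mathbb E\,\vartheta(U,V),$$
$$G=\tfrac14\|\mathbb EU-\mathbb EV\|^2,\qquad W=\tfrac14\mathbb E\|U-V\|^2.$$
Thus $\mathsf{FP}$ is the false positive rate. For $s\in[0,1)$, let $\mathrm{err}(s)=2e^{dJ(s)+sd^{3/4}}\mathsf{FP}$. We write $\lesssim$ for an inequality that holds up to an additive $O(d^{-1/2})$, with an absolute constant.

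**Theorem 3.4 (Entropy–Gap Inequality).**

1. *There are $A_1,A_2>0$, depending only on $\pi$, such that*
$$4A_1A_2\ge e^{-2D(\pi)/d},\qquad A_1\lesssim1-W,\qquad A_2+G\lesssim W,$$
*and, for every $s\in[0,1)$,*
$$s(A_1+2A_2-W)-(1-s)G\lesssim\bar\vartheta+\mathrm{err}(s).$$
2. *Let $\vartheta\equiv q$ and $A_0=e^{-(D(\mu)+D(\nu))/d}$. Then $A_0+G\lesssim1$ and, for every $s\in[0,1)$,*
$$s(2A_0-1)-(1-s)G\lesssim q+\mathrm{err}(s).$$

Part 2 says that if both modalities are well spread and false positives are rare at a low threshold, then the two means are far apart. The proof is in Appendix A.

### 3.5 The Remaining Range and Spherical Codes

Theorem 3.1 leaves open the range $m>0$, $\max(q,\alpha/2)<\rho<\alpha$. Let $\mathsf N_{\sf SC}(d,s)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $s$. Shannon's bound is $\mathsf N_{\sf SC}(d,s)\ge e^{dJ(s)-o(d)}$. Whether its exponent is tight is, to our knowledge, open.

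**Theorem 3.5 (Equivalence with Shannon's Bound).** *The volume formula of Theorem 3.1 holds for all parameters with $\rho<\alpha$ if and only if $\mathsf N_{\sf SC}(d,s)=e^{dJ(s)+o(d)}$ for all $s\in(0,1)$.*

The proof is in Appendix D.

## 4 Limitations and Future Directions

Our results describe equilibria of free embeddings. We do not prove that any optimizer reaches them quickly, and we report no experiments. The limit law holds in mean square, so it allows $o(N)$ exceptions to linear separability.

The model ignores the structure of real data. At the values quoted after Theorem 3.2 it predicts $\|\bar U-\bar V\|\approx0.44$, while [BBNP25] measure about $1.1$ for SigLIP models on ImageNet. By Theorem 3.3, the mechanism also does not explain the gap of CLIP, for which the dynamical accounts in Section 2 remain relevant.

Natural next steps are to prove exact separability, to bound the mixing time of the Langevin dynamics, and to treat more than two modalities.

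## A Proof of Theorem 3.4: The Entropy–Gap Inequality

### A.1 Preliminaries from Optimal Transport

Write $\mathrm{Ent}$ for differential entropy. The *Knothe–Rosenblatt map* from a Gaussian vector $Z$ to a vector $Y$ is the map $T$ with $T(Z)\sim Y$ whose $k$-th coordinate depends only on $z_1,\dots,z_k$ and is nondecreasing in $z_k$. It is built from conditional quantile functions. Multiplying coordinates of $Y$ by positive constants multiplies those of $T$ by the same constants.

**Theorem A.1 (Talagrand [Tal96]; see also [BKM05]).** *If $Z\sim\mathcal N(0,I_n/d)$, the Knothe–Rosenblatt map satisfies $\mathbb E\|T(Z)-Z\|^2\le\frac2dD(Y\|Z)$.*

This is the one-dimensional inequality for the monotone coupling, summed using the chain rule. Since $D(Y\|Z)=\mathrm{Ent}(Z)-\mathrm{Ent}(Y)+\frac d2(\mathbb E\|Y\|^2-\mathbb E\|Z\|^2)$, it is equivalent to
$$\mathbb E\langle T(Z),Z\rangle\ge\frac nd+\frac{\mathrm{Ent}(Y)-\mathrm{Ent}(Z)}d.\tag{4}$$

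**Radial extension.** Given $k$ random unit vectors with joint law $P$, multiply each by an independent copy of $\chi=\|Z\|$, where $Z\sim\gamma$. We mark the result with a tilde. This operation maps $\sigma^{\otimes k}$ to $\gamma^{\otimes k}$ and preserves relative entropy. Each new vector has mean squared norm one, so
$$\mathrm{Ent}(\tilde P)=k\,\mathrm{Ent}(\gamma)-D(P).\tag{5}$$
Also, $\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2=2/d$. Each vector therefore moves by $O(d^{-1/2})$ in $L^2$.

### A.2 Correlated Copies

**Lemma A.2.** *Let $Z\sim\mathcal N(0,I_n/d)$ and $X=\Pi Z$, where $\Pi\Pi^\top=I_d$. Let $u,v$ be maps with $u(Z)\sim\tilde U$ and $v(Z)\sim\tilde V$, and let $\hat u,\hat v$ be their normalizations. Let $\theta$ be a function such that $(\hat u(Z),\theta(Z))$ has the law of $(U,\vartheta(U,V))$. Put $F=(u+v)/2$ and $H=(u-v)/2$. Then, for every $s\in[0,1)$,*
$$s\big(\mathbb E\langle F,X\rangle\big)^2-s\,\mathbb E\|H\|^2-(1-s)G\lesssim\bar\vartheta+\mathrm{err}(s).$$

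*Proof.* Let $(Z,Z')$ be jointly Gaussian copies of $Z$ with cross-covariance $s\Pi^\top\Pi/d$. Thus $X$ and $X'=\Pi Z'$ have correlation $s$ in each coordinate, and the remaining components are independent. We bound $\mathbb E\langle u(Z),v(Z')\rangle$ from both sides.

*Upper bound.* Let $\iota$ be the log-density of $(Z,Z')$ with respect to two independent copies. Then
$$\iota=dJ(s)+\frac d2\Big(\|X'\|^2-\frac{\|X'-sX\|^2}{1-s^2}\Big).$$
Under the correlated law, $\iota$ has mean $dJ(s)$ and variance $ds^2$. By Chebyshev's inequality, $\iota>dJ(s)+sd^{3/4}$ with probability at most $d^{-1/2}$.

The event $\langle\hat u(Z),\hat v(Z')\rangle>\theta(Z)$ has probability $\mathsf{FP}$ for independent copies. For the correlated copies its probability is therefore at most $\mathrm{err}(s)/2+d^{-1/2}$. On this event the inner product exceeds $\theta(Z)$ by at most $2$. Hence
$$\mathbb E\langle u(Z),v(Z')\rangle\lesssim\bar\vartheta+\mathrm{err}(s).$$

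*Lower bound.* The pair $(Z,Z')$ is exchangeable, so the cross terms cancel:
$$\mathbb E\langle u(Z),v(Z')\rangle=\mathbb E\langle F(Z),F(Z')\rangle-\mathbb E\langle H(Z),H(Z')\rangle.$$
For a square-integrable map $f$, let $f_k$ be the degree-$k$ Hermite component of $\mathbb E[f\mid X]$. Then
$$\mathbb E\langle f(Z),f(Z')\rangle=\sum_{k\ge0}s^k\,\mathbb E\|f_k\|^2.$$
For $F$, keep only the term $k=1$. Since $\mathbb E\|X\|^2=1$, it is at least $s(\mathbb E\langle F,X\rangle)^2$. For $H$, the sum is at most $(1-s)\|\mathbb EH\|^2+s\,\mathbb E\|H\|^2$. Finally, $\|\mathbb EH\|^2=G+O(d^{-1/2})$. ∎

### A.3 The Reflected Triangular Coupling

*Proof of Theorem 3.4, part 1.* Put $\tilde c=(\tilde U+\tilde V)/2$ and $\tilde x=(\tilde U-\tilde V)/2$. By (5) and a linear change of variables,
$$\mathrm{Ent}(\tilde c,\tilde x)=2\,\mathrm{Ent}(\gamma)-D(\pi)-d\log2.$$
Let $(T_1(Z_1),T_2(Z_1,Z_2))$ be the Knothe–Rosenblatt map from $(Z_1,Z_2)\sim\gamma^{\otimes2}$ to $(\tilde c,\tilde x)$. Set $a_i=\mathbb E\langle T_i,Z_i\rangle$ and $A_i=a_i^2$. Applying (4) to $(\kappa_1\tilde c,\kappa_2\tilde x)$ gives
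$$\kappa_1a_1+\kappa_2a_2\ge2+\log(\kappa_1\kappa_2/2)-D(\pi)/d\qquad\text{for all }\kappa_1,\kappa_2>0.$$
Letting $\kappa_i\to\infty$ shows that $a_i>0$. Taking $\kappa_i=1/a_i$ gives $4A_1A_2\ge e^{-2D(\pi)/d}$.

By Bessel's inequality, $A_1\le\mathbb E\|\tilde c\|^2$ and $A_2+\|\mathbb E\tilde x\|^2\le\mathbb E\|\tilde x\|^2$. Hence $A_1\lesssim1-W$ and $A_2+G\lesssim W$.

Now reflect the second Gaussian in the text embedding only:
$$u(z)=T_1(z_1)+T_2(z_1,z_2),\qquad v(z)=T_1(z_1)-T_2(z_1,-z_2).$$
Then $u(Z)\sim\tilde U$ and $v(Z)\sim\tilde V$. Let $\theta$ be $\vartheta$ evaluated at the normalizations of $T_1+T_2$ and $T_1-T_2$. Split $T_2$ into its even and odd parts in $z_2$. Then
$$F=T_1+T_2^{\rm odd},\qquad H=T_2^{\rm even}.$$
Because $T_1$ does not depend on $z_2$, parity gives
$$\mathbb E\langle F,Z_1\rangle=a_1,\qquad\mathbb E\langle F,Z_2\rangle=\mathbb E\langle T_2^{\rm odd},Z_2\rangle=a_2.$$
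So $X=(a_1Z_1+a_2Z_2)/\sqrt{A_1+A_2}$ satisfies $(\mathbb E\langle F,X\rangle)^2=A_1+A_2$. Moreover,
$$\mathbb E\|H\|^2=\mathbb E\|\tilde x\|^2-\mathbb E\|T_2^{\rm odd}\|^2\lesssim W-A_2.\tag{6}$$
Substituting both facts into Lemma A.2 finishes the proof. ∎

*Proof of Theorem 3.4, part 2.* Let $u$ and $v$ be the Knothe–Rosenblatt maps from $X=Z\sim\gamma$ to $\tilde U$ and $\tilde V$. The same scaling argument gives $\mathbb E\langle u,Z\rangle\ge e^{-D(\mu)/d}$ and $\mathbb E\langle v,Z\rangle\ge e^{-D(\nu)/d}$. By the AM–GM inequality, $(\mathbb E\langle F,X\rangle)^2\ge A_0$. Hence
$$\|\mathbb EH\|^2\le\mathbb E\|H\|^2=1-\mathbb E\|F\|^2\le1-A_0.$$
This gives $A_0+G\lesssim1$, and Lemma A.2 gives the other inequality. ∎

## B Omitted Proofs from Sections 3.1 and 3.2

Write $c_i=(U_i+V_i)/2$ and $x_i=(U_i-V_i)/2$, so that $\|x_i\|^2=(1-\langle U_i,V_i\rangle)/2$ and $\|c_i\|^2=1-\|x_i\|^2$. When $g>0$, definitions (2) and (3) give
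$$q+g=\rho(1-g),\qquad q+w=\alpha A_1^*,\qquad(1+\rho)A_2^*=(\alpha-\rho)A_1^*.\tag{7}$$
Whenever $\rho<\alpha$, including the case $g=0$, we thus have $A_2^*>0$ and $p+g\ge0$. The latter says that $w\le(1+g)/2$. Consequently,
$$y\mapsto(1-y)(y-g)\ \text{ is strictly increasing for }y\le w.\tag{8}$$

### B.1 The Lower Bound

**Construction 1.** Suppose that $A_2^*>0$ and $p+g\ge0$. For small $\eta>0$, put $g'=g+\eta$ and $r=(p+g'+\eta)/(1-g')\in(0,1)$. Let $\Omega_\eta$ consist of the pairs
$$u=(a,\sqrt{1-a^2}\,X),\qquad v=(-a',\sqrt{1-a'^2}\,Y),$$
where $a,a'\in[\sqrt{g'},\sqrt{g'}+1/d]$ and $X,Y\in\mathbb S^{d-2}$ satisfy $\langle X,Y\rangle\ge r$.

Any $u$ and $v$ of this form, matched or not, satisfy
$$\langle u,v\rangle=(1-g')\langle X,Y\rangle-g'+O(1/d).\tag{9}$$
In particular, $\langle u,v\rangle\ge p+\eta/2$ on $\Omega_\eta$ for large $d$. Under the uniform measure on $\Omega_\eta$, each of $X$ and $Y$ is uniform. Finally,
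$$\tfrac1d\log\sigma^{\otimes2}(\Omega_\eta)\to\log(1-g')-J(r),$$
and this limit tends to $S$ as $\eta\to0$.

**Lemma B.1.** *If $\rho<\alpha$, then $\mathrm{Vol}\,\mathcal C(m,b_{\rm rel})\ge e^{Nd(S-o(1))}$.*

*Proof.* Choose the pairs from $\Omega_\eta$ one at a time. By (9), a negative constraint can fail only if
$$\langle X_i,Y_j\rangle>\frac{q+g'}{1-g'}-O(1/d).$$
We have $\frac{q+g'}{1-g'}>\frac{q+g}{1-g}\ge\rho$. Each earlier pair therefore excludes an $o(1/N)$ fraction of $\Omega_\eta$. So the volume is at least $(\sigma^{\otimes2}(\Omega_\eta)/2)^N$ for large $d$. Let $\eta\to0$. ∎

### B.2 Reduction to a Single Pair

Call a set of configurations *symmetric* if it is invariant under permutations of the $N$ pairs.

**Lemma B.2.** *Let $N\ge d^3$, and let $\mathcal E$ be symmetric with $\Lambda=-\log\mathrm{Vol}\,\mathcal E=O(Nd)$. Suppose that in every element of $\mathcal E$, at most an $\epsilon_d$ fraction of the ordered pairs $i\ne j$ satisfy $\langle U_i,V_j\rangle>\vartheta(U_i,V_i)$. Draw a configuration uniformly from $\mathcal E$. Then there is a random law $\pi$, whose average is the law of $(U_1,V_1)$, such that*
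$$\mathbb E\,D(\pi)\le\Lambda/N+O(1),\qquad\mathbb E\,\mathsf{FP}\le2\epsilon_d+O(d^2/N),\qquad\mathbb E\,G=\mathbb E\|\bar x\|^2+o(1).$$

*Proof.* Write $\Xi_i=(U_i,V_i)$. Let $\pi_k$ be the conditional law of $\Xi_{k+1}$ given $\Xi_{\le k}$, and let $\Delta_k=\mathbb E\,D(\pi_k)\ge0$. By the chain rule and exchangeability,
$$\sum_{k=0}^{N-1}\Delta_k=\Lambda,\qquad\Delta_{k+1}-\Delta_k=I(\Xi_{k+1};\Xi_{k+2}\mid\Xi_{\le k})\ge0.$$
Let $K=\lfloor N/d\rfloor$. By monotonicity, $\Delta_{2K}\le\Lambda/(N-2K)=\Lambda/N+O(1)$. Hence some $k\in[K,2K)$ has $\Delta_{k+1}-\Delta_k=O(d^2/N)$. Take $\pi=\pi_k$. The first claim follows.

The difference $\Delta_{k+1}-\Delta_k$ is the relative entropy of the true law of $\Xi_{\le k+2}$ with respect to the law in which the last two pairs are conditionally independent. Consider the event $\langle U_{k+1},V_{k+2}\rangle>\vartheta(\Xi_{k+1})$. Its probability is at most $\epsilon_d$ under the first law and equals $\mathbb E\,\mathsf{FP}$ under the second. Relative entropy dominates $\int(\sqrt{dP}-\sqrt{dQ})^2$, so
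$$\sqrt{\mathbb E\,\mathsf{FP}}\le\sqrt{\epsilon_d}+\sqrt{\Delta_{k+1}-\Delta_k}.$$
This gives the second claim.

For the third claim, note that $G=\|\mathbb E[x_{k+1}\mid\Xi_{\le k}]\|^2$. By exchangeability, $\mathbb E[x_{k+1}\mid\Xi_{\le k}]$ is within $2k/N$ of $\mathbb E[\bar x\mid\Xi_{\le k}]$. The variance bound for sampling without replacement gives
$$\mathbb E\big\|\bar x-\mathbb E[\bar x\mid\Xi_{\le k}]\big\|^2\le\mathbb E\Big\|\bar x-\frac1k\sum_{i\le k}x_i\Big\|^2\le\frac1k.$$
Both errors tend to zero. ∎

**The limiting constraints.** Suppose in addition that
$$\epsilon_d\to0,\qquad\epsilon_d\le e^{-dJ(\rho)+o(d)},\qquad N\ge\max\big(d^3,e^{dJ(\rho)-o(d)}\big).\tag{10}$$
Then $\mathbb E\,\mathrm{err}(s)\to0$ for $s=0$ and for every $s<\rho$. Apply Theorem 3.4 to $\pi$ and take expectations.

Pass to a subsequence along which $\frac1{Nd}\log\mathrm{Vol}\,\mathcal E$ converges to some $\Sigma$, and the expectations of $A_0,A_1,A_2,G,W,\bar\vartheta$ converge. Denote these limits by the same letters. Using Jensen's inequality for $\log A_1$ and $\log A_2$, and letting $s\to\rho$, we obtain
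$$4A_1A_2\ge e^{2\Sigma},\qquad A_1\le1-W,\qquad A_2+G\le W,\tag{11}$$
$$\rho A_1+(1+\rho)A_2+(1-\rho)(W-A_2-G)\le\bar\vartheta+W.\tag{12}$$
Here $G$ and $W$ are also the limits of $\mathbb E\|\bar x\|^2$ and $\mathbb E\frac1N\sum_i\|x_i\|^2$.

### B.3 The Upper Bound and Its Equality Case

Call a sequence of symmetric sets $\mathcal E_d$ *$(p,g)$-rigid* if it has the following two properties.

- $\mathrm{Vol}\,\mathcal E_d\le e^{Nd(S+o(1))}$.
- For each $\varepsilon>0$ there is $c>0$ such that, for large $d$, the part of $\mathcal E_d$ where $\big|\|\bar x\|^2-g\big|>\varepsilon$ or $\big|\frac1N\sum_i\|x_i\|^2-w\big|>\varepsilon$ has volume at most $e^{Nd(S-c)}$.

To prove rigidity, it suffices to show the following for all symmetric subsets of $\mathcal E_d$ and all subsequences as above:
$$\Sigma\ge S\quad\Longrightarrow\quad\Sigma=S,\quad G=g,\quad W=w.\tag{13}$$
Indeed, apply (13) to $\mathcal E_d$ itself, and to the four subsets on which one of the two statistics is too large or too small by more than $\varepsilon$.

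**Proposition B.3.** *Let $g$ be given by (2).*

1. *Suppose that $\rho\le\max(q,\alpha/2)$ and that (10) holds. Let $\mathcal E_d$ be symmetric sets on which $\frac1N\sum_i\langle U_i,V_i\rangle\ge p-o(1)$ uniformly, and on which at most an $\epsilon_d$ fraction of the negative pairs have inner product above $q$. Then $\mathcal E_d$ is $(p,g)$-rigid.*
2. *If $m=0$, then $\mathcal C(0,b_{\rm rel})$ is $(p,g)$-rigid for every $R$.*

*Proof.* Take $\vartheta\equiv q$ and assume that $\Sigma\ge S$. By (11), $A_1A_2\ge A_1^*A_2^*$. The positive constraints give $W\le w$.

*Case $\rho\le q$.* Here $g=0$ and $w\le1/2$. By (11),
$$A_1A_2\le(1-W)(W-G)\le(1-w)w=A_1^*A_2^*.$$
So equality holds throughout, which forces $\Sigma=S$, $G=0$ and $W=w$.

*Case $q<\rho\le\alpha/2$.* By (11) and (12), $(1+\rho)A_2\le q+W-\rho A_1$. Using (7),
$$\frac{A_1}{A_1^*}+\frac{A_2}{A_2^*}\le\frac{(\alpha-2\rho)A_1+q+W}{(\alpha-\rho)A_1^*}\le\frac{(\alpha-2\rho)(1-W)+q+W}{(\alpha-\rho)A_1^*}\le2.$$
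The second step uses $\alpha\ge2\rho$. For the last step, the numerator is nondecreasing in $W$ because $\alpha\le1$, and the ratio equals $2$ at $W=w$.

By AM–GM, $A_1A_2\ge A_1^*A_2^*$ now forces $A_1=A_1^*$ and $A_2=A_2^*$. Hence $\Sigma=S$. Since $\rho A_1^*+(1+\rho)A_2^*=q+w$, inequality (12) becomes
$$(w-W)+(1-\rho)(W-A_2^*-G)\le0.$$
Both terms are nonnegative, so $W=w$ and $G=w-A_2^*=g$.

*Case $m=0$ and $\rho>q$.* Now $p=q$ and $\epsilon_d=0$. Almost surely, $\pi$ gives full mass to $\{\langle u,v\rangle>q\}$. This set has $\mu\otimes\nu$-measure $\mathsf{FP}$. By data processing,
$$D(\pi)-D(\mu)-D(\nu)=D(\pi\|\mu\otimes\nu)\ge-\log\mathsf{FP}.$$
Lemma B.2 and Jensen's inequality then give $\Sigma\le\log A_0-R$. In the limit, part 2 of Theorem 3.4 gives $A_0+G\le1$ and
$$(1+\rho)A_0+(1-\rho)(1-A_0-G)\le1+q=(1+\rho)(1-g).$$
In particular, $A_0\le1-g$.

By (7), $4A_1^*A_2^*=(1-g)^2(1-\rho^2)$, so $S=\log(1-g)-R$. Therefore $\Sigma\ge S$ forces $\Sigma=S$, $A_0=1-g$ and $G=g$. Finally, (11) gives $(1-w)(w-g)\le(1-W)(W-g)$, so $W=w$ by (8). ∎

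### B.4 From Rigidity to the Limit Law

**Lemma B.4.** *Let $\mathcal E_d$ be $(p,g)$-rigid. Let $P$ be a rotation-invariant law on configurations with $P(\mathcal E_d)\to1$ and $dP/d\mathrm{Vol}\le e^{-Nd(S-o(1))}$. Then $P$ converges to $\mathsf G(p,g)$.*

*Proof.* By rigidity and the density bound, $\|\bar x\|^2\to g$ and $\frac1N\sum_i\|x_i\|^2\to w$ in probability. Fix a $1/d$-net of the sphere with at most $(3d)^d$ points, and let $h$ be a net point maximizing $\langle h,\bar x\rangle$. After radial extension,
$$\frac1N\sum_i\mathbb E\|\tilde c_i\|^2\to A_1^*,\qquad\frac1N\sum_i\mathbb E\|\tilde x_i-\sqrt g\,h\|^2\to w-g=A_2^*.$$

Let $\tilde P_h$ be the law of the extended configuration given $h$. Let $Q_h$ be the Gaussian law of Definition 1 given $h$. Writing out the Gaussian density gives
$$\mathbb E\,D(\tilde P_h\|Q_h)=\mathrm{Ent}(Q_h)-\mathbb E\,\mathrm{Ent}(\tilde P_h)+\frac d2\sum_i\mathbb E\Big[\frac{\|\tilde c_i\|^2}{A_1^*}+\frac{\|\tilde x_i-\sqrt g\,h\|^2}{A_2^*}-2\Big].$$
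The last term is $o(Nd)$. We have $\mathrm{Ent}(Q_h)=2N\,\mathrm{Ent}(\gamma)+NdS$. By (5), and because $h$ takes at most $(3d)^d$ values,
$$\mathbb E\,\mathrm{Ent}(\tilde P_h)\ge2N\,\mathrm{Ent}(\gamma)-D(P)-d\log(3d).$$
The density bound gives $D(P)\le-NdS+o(Nd)$. Hence $\mathbb E\,D(\tilde P_h\|Q_h)=o(Nd)$.

The covariance of $Q_h$ is at most $2I/d$. After a linear change of variables, Theorem A.1 couples $\tilde P_h$ and $Q_h$ with expected total squared distance $o(N)$. Undoing the radial extension costs $O(N/d)$. Finally, apply one independent uniform rotation to both configurations. This preserves $P$ and makes $h$ uniform. ∎

*Proof of Theorem 3.1.* By Proposition B.3 with $\epsilon_d=0$, the set $\mathcal C(m,b_{\rm rel})$ is $(p,g)$-rigid. Together with Lemma B.1, this gives parts 1 and 3. Lemma B.4 gives part 2. ∎

*Proof of Corollary 1.* In the Gaussian model, $\langle h,U_i^*\rangle-\sqrt g$ and $\langle h,V_i^*\rangle+\sqrt g$ have mean square at most $1/d$. Part 1 follows from the coupling and Markov's inequality.

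For part 2, repeat the proof of Lemma B.1 with $\Omega=\{\langle u,v\rangle\ge p\}$, whose two marginals are uniform. Since $\rho<q$, each earlier pair excludes an $o(1/N)$ fraction of $\Omega$. So $N$ independent samples from $\Omega$ form a constellation with probability $e^{-o(N)}$. Conditioned on this event, they form a uniform constellation.

Half-spaces have VC dimension $d+1$. By the Vapnik–Chervonenkis inequality [DGL96], the empirical measure of $N$ independent uniform points differs from $\sigma$ by more than $\varepsilon$ on some half-space with probability at most $8(N+1)^{d+1}e^{-N\varepsilon^2/32}$. This is $e^{-\Omega(N)}$, so it remains negligible after conditioning. Apply it to both modalities. ∎

## C Omitted Proofs from Section 3.3

*Proof of Theorem 3.2.* The assumptions give $A_2^*>0$, and hence $g<1$. Taking $s=\rho$ in the definition of $g$ gives $p+g\ge\rho(1-g)\ge0$. So Construction 1 applies.

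*Lower bound on $\mathcal Z$.* Draw the pairs independently from $\Omega_\eta$. We use $\phi(z)\le e^z$. Each positive term of the loss is at most $e^{-t\eta/2}$.

For a negative term, let $s=\langle X_i,Y_j\rangle$. By (9), the term equals
$$\phi\big(t(s-g'(1+s)-p)+O(1)\big).$$
By the definition of $g$ and continuity, there is $\rho'\in(\rho,1)$ such that $s-g'(1+s)\le q(s)-\eta/2$ on $[0,\rho']$. We split the expectation of the term into three ranges.

- For $s\in[0,\rho']$, the term is at most $e^{d(J(s)-R-\tau\eta/2)+O(1)}$, and $s$ has density $e^{-dJ(s)+o(d)}$. The contribution is at most $e^{-d(R+\tau\eta/2)+o(d)}$.
- For $s<0$, monotonicity and the bound at $s=0$ give the same estimate.
- For $s>\rho'$, the term is $O(d)$, and this range has probability $e^{-dJ(\rho')+o(d)}$.

The negative terms have total weight $N(B-1)$, so $\mathbb E\,\mathcal L_B\le Ne^{-\Omega(d)}$. By Jensen's inequality,
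$$\mathcal Z\ge\sigma^{\otimes2}(\Omega_\eta)^N\exp(-\lambda\,\mathbb E\,\mathcal L_B).$$
Since $\log\lambda=o(d)$, letting $\eta\to0$ gives $\mathcal Z\ge e^{Nd(S-o(1))}$.

*Rigidity.* Let $\mathcal E_d=\{\lambda\mathcal L_B\le(1-S)Nd\}$. By the lower bound, its complement has stationary probability at most $e^{-Nd(1-o(1))}$. On $\mathcal E_d$ we have $\mathcal L_B=o(Nd)$, because $\lambda\to\infty$. Since $\phi(z)\ge z$, it follows that $\frac1N\sum_i\langle U_i,V_i\rangle\ge p-o(1)$.

If $g=0$, put $s_*=\rho$. Otherwise, let $s_*$ maximize $\psi(s)=(s-q(s))/(1+s)$ on $[0,\rho]$. In that case $s_*>0$, because $\psi'(0)=1-\psi(0)>0$. In both cases, put $q_*=q(s_*)\le p$. Then $g=(s_*-q_*)_+/(1+s_*)$.

We have $\phi(z)\ge e^z/2$ for $z\le0$. So a negative pair with inner product above $q_*$ has $\phi$-value at least $\frac12e^{-d(R-J(s_*))}$. On $\mathcal E_d$, the fraction of such pairs is therefore at most $e^{-dJ(s_*)+o(d)}$.

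We apply Proposition B.3 with $(q_*,s_*)$ in place of $(q,\rho)$. If $g=0$, then $s_*\le q_*$. If $g>0$, our assumption and $s_*\le\rho$ give $s_*A_1^*\le(1+s_*)A_2^*$. By (7), this says that $s_*$ is at most half of the corresponding $\alpha$. So $\mathcal E_d$ is $(p,g)$-rigid.

Consequently, $\mathcal Z\le(1+o(1))\mathrm{Vol}\,\mathcal E_d\le e^{Nd(S+o(1))}$. The stationary density is at most $1/\mathcal Z$, so Lemma B.4 finishes the proof. ∎

*Proof of Theorem 3.3.* Put $p=\rho+2m$ and $g=0$. Both sets are rotation-invariant, lie in $\mathcal F(m)$, and contain $\mathcal C(m,\rho+m)$. By Lemmas B.1 and B.4, it suffices to verify (13) for $\mathcal F(m)$.

Use the threshold $\vartheta(u,v)=\max(\langle u,v\rangle-2m,-1)$. On $\mathcal F(m)$ it equals $\langle U_i,V_i\rangle-2m$. Hence $\epsilon_d=0$ and $\bar\vartheta=1-2W-2m$. From (11) and (12),
$$A_1+A_2\le1,\qquad\rho A_1+(2+\rho)A_2\le1-2m.$$
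Multiply these by the nonnegative numbers $2(1-p-\rho p)/(1-p^2)$ and $2p/(1-p^2)$, respectively, and add. The result is
$$\frac{A_1}{A_1^*}+\frac{A_2}{A_2^*}\le2.$$
If $\Sigma\ge S$, then AM–GM forces $A_1=1-w$, $A_2=w$ and $\Sigma=S$. Now (11) gives $W=w$ and $G=0$. ∎

## D Proof of Theorem 3.5: Equivalence with Shannon's Bound

*Tightness implies the formula.* By Theorem 3.1 and Lemma B.1, only the upper bound for $\max(q,0)<\rho<\alpha$ remains. Take $\pi$ from Lemma B.2, applied to $\mathcal C(m,b_{\rm rel})$ with $\vartheta\equiv q$. Take the maps $u,v$ from the proof of part 1 of Theorem 3.4. Put $\hat F=(\hat u+\hat v)/2$ and $\hat H=(\hat u-\hat v)/2$, so that $\|\hat F\|^2+\|\hat H\|^2=1$.

Fix $g_0\in(0,g)$. By (7), we can choose $s\in(0,\rho)$ with $s(1-g_0)-g_0>q$. Let $\delta=\mathbb P[\|\hat H(Z)\|^2\le g_0]$.

Two independent samples from any law on the sphere have inner product above $s$ with probability at least $1/\mathsf N_{\sf SC}(d,s)$. To see this, take $n$ samples and join two of them when their inner product exceeds $s$. This graph has independence number at most $\mathsf N_{\sf SC}(d,s)$. Apply Turán's theorem, take expectations, and let $n\to\infty$.

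Now let $Z,Z'$ be independent, and mark values at $Z'$ with a prime. With probability at least $\delta^2/\mathsf N_{\sf SC}(d,s)$, both $\|\hat H\|^2$ and $\|\hat H'\|^2$ are at most $g_0$, and the directions of $\hat F$ and $\hat F'$ have inner product above $s$. On this event,
$$\tfrac12\big(\langle\hat u,\hat v'\rangle+\langle\hat u',\hat v\rangle\big)=\langle\hat F,\hat F'\rangle-\langle\hat H,\hat H'\rangle\ge s(1-g_0)-g_0>q.$$
Hence $\delta^2\le2\,\mathsf N_{\sf SC}(d,s)\,\mathsf{FP}$.

If Shannon's bound is tight, the right side has expectation tending to zero, because $J(s)<R$. The maps $H$ and $\hat H$ differ by $O(d^{-1/2})$ in $L^2$, so (6) gives $W-A_2\ge g_0$ in the limit. Let $g_0\to g$. By (11) and (8),
$$e^{2\Sigma}\le4(1-W)(W-g)\le4A_1^*A_2^*.$$

*The formula implies tightness.* Suppose that $\limsup_d\frac1d\log\mathsf N_{\sf SC}(d,s)>J(s)$ for some $s\in(0,1)$. Choose $\alpha\in(s,1)$ with $J(\alpha)$ below this upper limit. The parameters $b_{\rm rel}=0$ and $m=(1-\alpha)/(3+\alpha)$ realize this value of $\alpha$.

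For infinitely many $d$, there are at least $e^{dJ(\alpha)}$ points $X_i\in\mathbb S^{d-2}$ with pairwise inner products at most $s$. Lift them as in [LCS24, BBNP25]:
$$U_i=(\sqrt{1-y}\,X_i,\sqrt y),\qquad V_i=(\sqrt{1-y}\,X_i,-\sqrt y).$$
We have $1-2w=p$ and $(1-w)\alpha-w=q$. So for $y$ slightly below $w$, all inequalities in (1) hold with a constant slack $\eta>0$.

Moving each vector by at most $\eta/2$ then preserves (1). Along these dimensions, $\mathrm{Vol}\,\mathcal C(m,0)\ge e^{-CNd}$ for every $\rho<\alpha$, with $C$ independent of $\rho$. But by (7), $S\to-\infty$ as $\rho\to\alpha$. So the formula fails for some $\rho<\alpha$. ∎
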